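# Feature collapse in wide correlation games

Claude

*Autonomous unpublished manuscript*

***Abstract*—The correlation game limits the correlations between neurons so that they will represent different things. We ask what it learns when the number $n$ of neurons grows and all other parameters stay fixed. The features collapse. At every steady state, all but a bounded number of neurons have nearly the weights that an isolated neuron could have learned. Without synaptic competition, the active neurons gather at the first principal component, with total squared deviation $O(\log n)$. For optimal solutions of the softened game and its dual, under a nondegeneracy assumption, the number of neurons farther than $\delta$ from the best single feature is of order exactly $\delta^{-2}$, down to $\delta\approx n^{-1/2}$. The optimum beats $n$ copies of one neuron by $\Theta(\log n)$. These estimates are uniform in the number of examples. With hard constraints and a fixed dataset, the advantage in the primal problem is only $O(1)$. Finally, we give a spectral condition under which the bounds do not depend on the input dimension, and show that without it collapse can be delayed exponentially.**

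***Index Terms*—neural networks, Hebbian learning, overcomplete representations**

## I. Introduction

In the network of Földiák [1], inhibition between two neurons strengthens when their correlation exceeds a threshold $p^2$. Seung and Zung [2] derived a similar network from the correlation game, in which this threshold is a hard constraint meant to keep the outputs distinct. Luther, Yang, and Seung [3] softened the constraint into a penalty. They studied duality and convergence, and observed that 64 neurons learn a variety of features from handwritten digits.

One might expect more neurons to learn a richer set of features. There is evidence for this in nonnegative similarity matching [4], which is the softened game with zero thresholds. For that principle, Sengupta et al. [5] showed that optimal receptive fields tile a symmetric input manifold. Much of the other theory concerns linear networks with fewer neurons than inputs, which learn a principal subspace [6], [7]. We know of no analysis of the correlation game with $p>0$ as the network becomes wide.

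Here we show that any fixed positive threshold leads to collapse. Seung and Zung [2] noted that a single neuron playing their game performs a version of principal component analysis, as in Oja's model [8]. We prove that almost every neuron of a wide network ends up near a solution of this single-neuron problem. This holds at all steady states, whether or not they are optimal and whether or not the inhibitory matrix is positive definite.

We then determine how many neurons escape. In an optimal network, the $k$th most distant feature lies at distance of order $k^{-1/2}$ from the best single feature, however large the network is. The last two results concern hard constraints and the dependence on input dimension.

Two of our tools come from the theory of spherical codes: the averaging argument of Rankin [9], and the polynomial method of Delsarte, Goethals, and Seidel [10] and Levenshtein [11].

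## II. The game and its steady states

Let $U\ge0$ be a nonzero $m\times T$ input matrix. Let $\mathbf u=\mathbf u(t)$ be its column at a uniformly random index $t$, and set $\Sigma=\mathbb E\,\mathbf u\mathbf u^\intercal$. For scalar random variables we write $\langle f,f'\rangle=\mathbb E ff'$ and $\|f\|^2=\langle f,f\rangle$. The Euclidean norm is $|\cdot|$.

A *code* is a nonnegative random vector $\mathbf x=(x_1,\dots,x_n)$ with finitely many values, jointly distributed with $t$. It is *deterministic* if it is a function of $t$, that is, an $n\times T$ matrix $X$. Its correlations are $C_{ij}=\langle x_i,x_j\rangle$.

We use the penalties of Ref. [3],

$$\Phi(W)=\frac12\sum_i\mathbf w_i^\intercal B\mathbf w_i,\qquad \Psi(L)=\sum_{ij}\Big(\frac\mu2L_{ij}^2+D_{ij}L_{ij}\Big).$$

Here $\mathbf w_i$ is the $i$th row of $W$, called the *feature* of neuron $i$. The matrix $B=\gamma I+\kappa\mathbf 1\mathbf 1^\intercal$ combines weight decay $\gamma>0$ and synaptic competition $\kappa\ge0$. The thresholds are $D_{ii}=q^2$ and $D_{ij}=p^2$ for $i\ne j$, with $0<p<q$. The objective is

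$$F(\mathbf x)=\Phi^*(\mathbb E\,\mathbf x\mathbf u^\intercal)-\tfrac12\Psi^*(C),\qquad \Psi^*(C)=\frac1{2\mu}\sum_{ij}\big([C_{ij}-D_{ij}]^+\big)^2, \tag{1}$$

where Legendre transforms are taken over nonnegative matrices. We allow $\mu=0$, which means the hard constraint $C\le D$.

The *primal problem* maximizes $F$ over deterministic codes. The *dual problem*, which the neural network aims to solve, is

$$\max_{W\ge0}\inf_{L\ge0}\sup_{X\ge0}\Big\{\sum_i\langle x_i,\mathbf w_i\cdot\mathbf u\rangle-\Phi(W)-\tfrac12\big[\operatorname{Tr}LC-\Psi(L)\big]\Big\}. \tag{2}$$

The first lemma is an instance of the standard fact that duality convexifies a problem.

**Lemma 1.** *The value of Eq. (2) is the maximum of $F$ over all codes. Every optimal $W$ in Eq. (2) attains the Legendre transform $\Phi^*$ at some maximizing code.*

*Proof.* Let $\mathcal K$ be the convex set of pairs $(\mathbb E\,\mathbf x\mathbf u^\intercal,C+N)$, where $\mathbf x$ is a code and $N\ge0$ is symmetric. We first check that it is closed. By Carathéodory's theorem, it suffices to use mixtures of a fixed number of deterministic codes $X^j$, with probabilities $\pi_j$. Along a convergent sequence in $\mathcal K$, each $\pi_j|X^j|^2$ is bounded. Pass to a subsequence on which the $\pi_j$ converge, and on which $X^j$ converges whenever $\lim\pi_j>0$. A term with $\pi_j\to0$ has $\pi_jX^j\to0$, and its contribution to $C$ can be absorbed in $N$.

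The function $\Psi^*$ is finite and continuous at $0$, and $(0,0)\in\mathcal K$. Fenchel duality [12, Theorem 31.1] therefore gives, for fixed $W$,

$$\sup_{(A,C)\in\mathcal K}\big\{\operatorname{Tr}WA^\intercal-\tfrac12\Psi^*(C)\big\}=\inf_{L\ge0}\sup_{(A,C)\in\mathcal K}\big\{\operatorname{Tr}WA^\intercal-\tfrac12[\operatorname{Tr}LC-\Psi(L)]\big\}.$$

Deterministic codes suffice on the right, by linearity. The supremum on the left is attained, as is that of $F$, because $|A|^2=O(\operatorname{Tr}C)$ on $\mathcal K$ while $\Psi^*$ grows at least quadratically. Subtracting $\Phi(W)$ and maximizing over $W$ proves both claims. □

Accordingly, a *dual optimum* is a maximizer of $F$ over all codes, and a *primal optimum* is a maximizer over deterministic codes.

Replacing $(U,\mu)$ by $(U/\sqrt\lambda,\lambda\mu)$ only rescales $F$, $W$, and $L$. We use this freedom to normalize

$$\max_{\mathbf w\ge0,\ \mathbf w\ne0}\frac{\mathbf w^\intercal\Sigma\mathbf w}{\mathbf w^\intercal B\mathbf w}=1. \tag{3}$$

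Then $Q(\mathbf w)=\mathbf w^\intercal(B-\Sigma)\mathbf w$ is nonnegative for $\mathbf w\ge0$. Define the reward of one neuron by

$$H(f)=\max_{\mathbf w\ge0}\{2\langle f,\mathbf w\cdot\mathbf u\rangle-\mathbf w^\intercal B\mathbf w\}.$$

By strong concavity, the maximizer $\mathbf w(f)$ is unique and Lipschitz in $f$. With $\mathbf w=\mathbf w(f)$ and $z=\mathbf w\cdot\mathbf u$, optimality under rescaling of $\mathbf w$ gives

$$\|z\|^2\le\mathbf w^\intercal B\mathbf w=\langle f,z\rangle=H(f)=\|f\|^2-\|f-z\|^2-Q(\mathbf w)\le\|f\|^2. \tag{4}$$

Both $H(f)$ and $\mathbf w(f)$ depend only on the orthogonal projection $\hat f$ of $f$ onto the *input span*, the span of $u_1,\dots,u_m$.

For a code, set $\mathbf w_i=\mathbf w(x_i)$, $z_i=\mathbf w_i\cdot\mathbf u$, and $g_i=H(x_i)-p^2$. Then

$$2F-np^2=\sum_ig_i-\Psi^*(C). \tag{5}$$

**Definition 1.** A code is a *steady state* if there is a symmetric $L\ge0$ such that

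$$C_{ij}\le D_{ij}+\mu L_{ij},\quad\text{with equality if }L_{ij}>0, \tag{6}$$

$$z_i\le\sum_jL_{ij}x_j,\quad\text{with equality wherever }x_i>0. \tag{7}$$

These are the Karush-Kuhn-Tucker conditions. They hold at the steady states of both batch algorithms of Ref. [3], even if the neural dynamics finds only a local optimum. They also hold at primal and dual optima. For $\mu=0$ the constraint qualification is satisfied, because shrinking $\mathbf x$ decreases every active correlation to first order.

Unless stated otherwise, constants depend only on $\Sigma,\gamma,\kappa,p,q,\mu$. This includes those hidden in $O(\cdot)$ and $\Theta(\cdot)$. **They do not depend on $n$, on $T$, or on the steady state.** We take $n\ge2$.

## III. Limits on inhibition and crowding

Set

$$\bar q^{\,2}=q^2+\mu,\qquad K=q^2-p^2+\mu\bar q^{\,2}/p^2.$$

**Lemma 2.** *At a steady state, $\|x_i\|\le\bar q$ and*

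$$\sum_jL_{ij}\le H(x_i)/p^2\le\bar q^{\,2}/p^2. \tag{8}$$

*Moreover $C_{ij}\le p^2+E_{ij}$, where $E$ is symmetric and nonnegative with row sums at most $K$.*

*Proof.* Multiplying Eq. (7) by $x_i$ and averaging gives $\sum_jL_{ij}C_{ij}=H(x_i)\le C_{ii}$. If $x_i\ne0$, this forces $L_{ii}\le1$, so $C_{ii}\le\bar q^{\,2}$ by Eq. (6). Since $L_{ij}>0$ implies $C_{ij}\ge p^2$, the same identity gives Eq. (8). Take $E=(q^2-p^2)I+\mu L$. □

Thus the total inhibitory weight on a neuron stays bounded as the network grows. This limits how many strong neurons can resemble each other.

**Lemma 3.** *At a steady state, take $f_i=x_i$ for all $i$, or $f_i=\hat x_i$ for all $i$. If the $f_i$ with $i\in I$ lie in a ball of radius $\delta$, then*

$$\sum_{i\in I}(\|f_i\|^2-p^2)\le K+|I|\delta^2. \tag{9}$$

*Also, for any $v$ with $\|v\|=1$,*

$$\sum_i[\langle x_i,v\rangle-p]^+\le K/(2p). \tag{10}$$

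*Proof.* For any set $I$ of $k$ neurons, Lemma 2 gives $\|\sum_Ix_i\|^2\le k^2p^2+kK$. If $\bar f$ is the mean of the $f_i$ over $I$, then

$$\sum_I\|f_i\|^2=k\|\bar f\|^2+\sum_I\|f_i-\bar f\|^2\le kp^2+K+k\delta^2.$$

For Eq. (10), take $I=\{i:\langle x_i,v\rangle>p\}$ and use $\sqrt{k^2p^2+kK}\le kp+K/(2p)$. □

## IV. Collapse at every steady state

Call $\mathbf w$ *solitary* if $\mathbf w=0$, or if $z=\mathbf w\cdot\mathbf u$ is nonzero and $\mathbf w=\mathbf w(pz/\|z\|)$. These are the steady-state features of one isolated neuron whose power is constrained to be at most $p^2$.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $N(\epsilon)$ such that, at any steady state, all but $N(\epsilon)$ neurons have features within $\epsilon$ of a solitary feature.*

*Proof.* For $f$ in the input span, put $z=\mathbf w(f)\cdot\mathbf u$ and

$$J(f)=\|z\|(\|f\|^2+p^2)-2p\langle f,z\rangle.$$

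If $z\ne0$, then $J(f)=\|z\|\,\big\|f-pz/\|z\|\big\|^2$. If $z=0$, then $\mathbf w(f)=0$ by Eq. (4). So $J$ is continuous and nonnegative, and it vanishes only when $\mathbf w(f)$ is solitary. By compactness, there is $\eta>0$ such that $\|f\|\le\bar q$ and $J(f)<\eta$ place $\mathbf w(f)$ within $\epsilon$ of a solitary feature. The geometry of the input span is determined by $\Sigma$, so $\eta$ does not depend on $T$.

Let $s_j=\|\hat x_j\|^2-p^2$. Taking the inner product of Eq. (7) with $z_i\ge0$ gives $\|z_i\|\le\sum_jL_{ij}\|\hat x_j\|$. Since $2p\|\hat x_j\|\le2p^2+s_j$, Eqs. (4) and (8) yield

$$2p^2\|z_i\|\le2p\langle x_i,z_i\rangle+p\sum_jL_{ij}s_j.$$

Therefore

$$J(\hat x_i)\le\|z_i\|s_i+p\sum_jL_{ij}s_j. \tag{11}$$

Choose $\sigma$ with $(\bar q+\bar q^{\,2}/p)\sigma=\eta/2$, and let $I=\{j:s_j>\sigma\}$. By Eq. (9), a ball of radius $\sqrt{\sigma/2}$ contains $\hat x_j$ for at most $2K/\sigma$ indices $j\in I$. The $\hat x_j$ lie in a ball of radius $\bar q$ and dimension at most $m$. Hence $|I|$ is bounded independently of $n$ and $T$.

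If $i\notin I$ and $J(\hat x_i)\ge\eta$, then Eq. (11) requires $\sum_{j\in I}L_{ij}\ge\eta/(2p\bar q^{\,2})$. By symmetry of $L$ and Eq. (8), these sums add up to at most $|I|\bar q^{\,2}/p^2$. So there are at most $2\bar q^{\,4}|I|/(p\eta)$ such $i$. □

A nonzero solitary feature is a generalized eigenvector of $(\Sigma,B)$ restricted to its support, and its scale is fixed by the eigenvalue. There are therefore only finitely many when these restrictions have simple eigenvalues. If $\kappa=0$ and $\Sigma$ is irreducible, the Perron-Frobenius theorem leaves just one, the first principal component.

The output correlations need not reveal the collapse. If all $L_{ii}>0$, every neuron has power at least $q^2$, while the average off-diagonal correlation is at most $p^2+K/(n-1)$. The outputs then look as decorrelated as intended. Neurons with the same feature can achieve this by taking turns, as the construction in Section VI will show.

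## V. The rate of collapse

From here on we assume that the best single feature is unique.

**Assumption 1.** The maximizers in Eq. (3) form a single ray.

Let $\mathbf w^\circ$ be the point on this ray with $\|\mathbf w^\circ\cdot\mathbf u\|=p$, and let $v=\mathbf w^\circ\cdot\mathbf u/p$. Then $H(pv)=p^2$ and $\mathbf w(pv)=\mathbf w^\circ$. The fully collapsed code, with $x_i=pv$ for all $i$, has $2F=np^2$. Assumption 1 holds whenever $\kappa=0$ and $\Sigma$ is irreducible.

**Theorem 2.** *Let $\kappa=0$ and let $\Sigma$ be irreducible. At every steady state,*

$$\sum_{i:\ \mathbf w_i\ne0}|\mathbf w_i-\mathbf w^\circ|^2=O(\log n).$$

The proof uses two lemmas, which hold for any $\kappa$ under Assumption 1. Write $f^\perp$ for the component of $f$ orthogonal to $v$, and set

$$\alpha_i=\langle x_i,v\rangle,\qquad d_i=\|\hat x_i-pv\|.$$

At a steady state, $0\le\alpha_i\le\bar q$ and $d_i\le2\bar q$. We also have

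$$|\mathbf w_i-\mathbf w^\circ|=O(d_i),\qquad g_i\le\|\hat x_i\|^2-p^2=2p(\alpha_i-p)+d_i^2. \tag{12}$$

**Lemma 4.** *There is $c_0\in(0,1)$ such that, whenever $\langle f,v\rangle\ge0$,*

$$H(f)-p^2\le2\big[\|f\|^2-p^2\big]^+-c_0\|f-pv\|^2.$$

*Proof.* We first show that $Q(\mathbf w)\ge c\,|\mathbf w-\mathbf w^\circ|^2$ for some $c>0$ on the simplex $\{\mathbf w\ge0:\mathbf 1\cdot\mathbf w=\mathbf 1\cdot\mathbf w^\circ\}$. If not, the simplex contains points $\mathbf w^\circ+\tau_k\mathbf y_k$, with $\tau_k\downarrow0$ and unit vectors $\mathbf y_k\to\mathbf y$, such that

$$\tau_k\nabla Q(\mathbf w^\circ)\cdot\mathbf y_k+\tau_k^2Q(\mathbf y_k)=o(\tau_k^2).$$

The first term is nonnegative, because $\mathbf w^\circ$ minimizes $Q$. Hence $\nabla Q(\mathbf w^\circ)\cdot\mathbf y=0$ and $Q(\mathbf y)\le0$. For small $\tau>0$, the point $\mathbf w^\circ+\tau\mathbf y$ then lies in the simplex and has $Q\le0$. This contradicts Assumption 1.

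By homogeneity, there is $c_0\in(0,1/4]$ with $Q(\mathbf w)\ge4c_0\|(\mathbf w\cdot\mathbf u)^\perp\|^2$ for all $\mathbf w\ge0$. Put $s=\|f\|^2-p^2$. Equation (4) gives

$$H(f)-p^2\le s-4c_0\big(\|f^\perp-z^\perp\|^2+\|z^\perp\|^2\big)\le s-2c_0\|f^\perp\|^2.$$

With $\alpha=\langle f,v\rangle\ge0$, we have $(\alpha-p)^2\le|\alpha^2-p^2|\le|s|+\|f^\perp\|^2$. So $\|f-pv\|^2\le|s|+2\|f^\perp\|^2$. The claim follows from $s+c_0|s|\le2[s]^+$. □

**Lemma 5.** *At a steady state, uniformly in $\delta>0$,*

$$\sum_{i:\ \delta<d_i\le2\delta}\big[g_i+c_0d_i^2/2\big]^+=O(1).$$

*Proof.* Let $I$ index the positive terms. The ball of radius $2\delta$ around $pv$ in the input span can be covered by $O(1)$ balls of radius $\delta\sqrt{c_0}/2$. Assign each $i\in I$ with $\|\hat x_i\|>p$ to one of them. Applying Eq. (9) in each ball gives

$$\sum_I\big[\|\hat x_i\|^2-p^2\big]^+\le O(1)+c_0\delta^2|I|/4.$$

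Now sum Lemma 4 over $I$, with $f=\hat x_i$, and use $d_i>\delta$. □

*Proof of Theorem 2.* For $\kappa=0$ we have $\mathbf w_i=\mathbb E[x_i\mathbf u]/\gamma$ and $\Sigma\mathbf w^\circ=\gamma\mathbf w^\circ$. Hence

$$\langle z_i,v\rangle=\gamma\,\mathbf w_i\cdot\mathbf w^\circ/p=\alpha_i.$$

The inner product of Eq. (7) with $v$ therefore gives $\alpha_i\le\sum_jL_{ij}\alpha_j$. Summing over $i$ and using Eq. (8), we obtain

$$\sum_i\alpha_ig_i\ge0. \tag{13}$$

It follows that

$$\frac{c_0}2\sum_i\alpha_id_i^2\le\bar q\sum_i\big[g_i+c_0d_i^2/2\big]^+.$$

Neurons with $d_i\le n^{-1/2}$ contribute $O(1)$ to the right side, by Eqs. (10) and (12). The others occupy $O(\log n)$ shells of the kind in Lemma 5. Thus $\sum_i\alpha_id_i^2=O(\log n)$.

It remains to remove the factors $\alpha_i$. Irreducibility makes every entry of $\mathbf w^\circ$ positive, so $|\mathbf w_i|=O(\alpha_i)$. Consequently

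$$\alpha_i\le\bar q\sum_jL_{ij}\le\bar q\gamma|\mathbf w_i|^2/p^2=O(\alpha_i^2).$$

So $\alpha_i$ is bounded below by a positive constant whenever $\mathbf w_i\ne0$. □

## VI. The neurons that escape

For optimal codes we can allow synaptic competition and prove matching lower bounds. These require that the best feature have room to vary.

**Assumption 2.** The inputs $u_a$ with $w_a^\circ>0$ span a space of dimension at least two.

For $\kappa=0$ and irreducible $\Sigma$, this says only that $\operatorname{rank}\Sigma\ge2$. Let $\omega_i$ be the distance from $\mathbf w_i$ to the line $\mathbb R\mathbf w^\circ$, so that a rescaled copy of $\mathbf w^\circ$ does not count as different.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Consider a primal optimum with $\mu>0$, or a dual optimum with $\mu\ge0$. There is a constant $c>0$ such that:*

1. *For every $\delta>0$, at most $1/(c\delta^2)$ neurons have $|\mathbf w_i-\mathbf w^\circ|>\delta$.*
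2. *For $1/(c\sqrt n)\le\delta\le c$, at least $c/\delta^2$ neurons have $\omega_i>\delta$.*
3. *As $n\to\infty$, both $2F-np^2$ and $\sum_i|\mathbf w_i-\mathbf w^\circ|^2$ are $\Theta(\log n)$.*

We will compare the optimum with codes in which some neurons have been replaced. Multiplying a neuron's activity by $1-\eta\in[0,1]$ raises no correlation, and lowers its reward by at most $2\bar q^{\,2}\eta$. To *trim* a code, multiply each $x_i$ with $\alpha_i>p$ by $p/\alpha_i$. By Eq. (10), trimming lowers the total reward by at most $\bar q^{\,2}K/p^2$.

**Lemma 6.** *At a primal or dual optimum, $\sum_{i\in I}g_i\ge-\bar q^{\,2}K/p^2$ for every set $I$.*

*Proof.* Trim the code, and replace every neuron in $I$ by $pv$. All correlations involving a replaced neuron are now at most $p^2$, so the penalty has not increased. The change in $2F$ is at least $-\sum_Ig_i-\bar q^{\,2}K/p^2$, and it cannot be positive. □

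The second replacement is a ladder of groups. Each group is larger than the previous one and closer to $pv$, and each earns a fixed amount.

**Lemma 7.** *In the setting of Theorem 3, there are a constant $c_1>0$, an integer $A\ge2$, and a unit vector $e\perp v$ in the input span with the following property. For any integers $k,M\ge1$, there are admissible neurons $x_i'$, indexed by $k<i\le kA^M$, such that $H(x_i')\le\bar q^{\,2}$ and*

$$\sum_i\big(H(x_i')-p^2\big)-\Psi^*(C')\ge c_1M, \tag{14}$$

*where $C'$ is their correlation matrix. They can be adjoined to any given code so that every $x_j$ with $\alpha_j\le p$ satisfies*

$$\langle x_j,x_i'\rangle\le p^2+O(i^{-1/2})\,|\langle x_j,e\rangle|. \tag{15}$$

*Here admissible means nonnegative, and also deterministic in the primal case.*

*Proof.* By Assumption 2, there is $\mathbf y$ supported within the support of $\mathbf w^\circ$ such that $e=\mathbf y\cdot\mathbf u$ is a unit vector orthogonal to $v$. Both directions $\pm\mathbf y$ are feasible at $\mathbf w^\circ$, so $\nabla Q(\mathbf w^\circ)\cdot\mathbf y=0$ and $Q(\mathbf y)\ge0$. Let $\theta=1/(1+Q(\mathbf y))$ and

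$$f_\tau=a_\tau v+\tau e,\qquad a_\tau^2=p^2-\theta\tau^2/2,\qquad a_\tau>0.$$

Choose $\tau_0\in(0,p]$ with $\tau_0|y_a|\le w^\circ_a/2$ for all $a$. For $0\le\tau\le\tau_0$, both $f_\tau$ and the trial weight $(a_\tau/p)\mathbf w^\circ+\theta\tau\mathbf y$ are nonnegative. This weight shows that

$$H(f_\tau)\ge a_\tau^2+\theta\tau^2=p^2+\theta\tau^2/2.$$

Also $\|f_\tau\|^2\le p^2+\tau^2$. For $\tau'\le\theta\tau/4$,

$$\langle f_\tau,f_{\tau'}\rangle\le p^2-\theta\tau^2/4+\tau\tau'\le p^2. \tag{16}$$

Take $A\ge16/\theta^2$ and $0<\epsilon\le\min\{\tau_0^2,\,p(q-p)\}$. For $\nu=1,\dots,M$, group $\nu$ consists of the indices $kA^{\nu-1}<i\le kA^\nu$. Let $n_\nu$ be its size and set $\tau_\nu^2=\epsilon/n_\nu$. Then $\tau_\nu^2\le2\epsilon/i$ for each member $i$.

In the primal case, require also $\epsilon\le\mu\theta/2$, and give every member the activity $f_{\tau_\nu}$. The group adds at least $\theta\epsilon/2$ to the sum in Eq. (14). Its internal penalty is at most $n_\nu^2\tau_\nu^4/(2\mu)\le\theta\epsilon/4$.

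In the dual case, let the members take turns. Set $x_i'=\xi_if_{\tau_\nu}$. With probability $\pi=\tau_\nu^2/p^2$, one uniformly chosen member has $\xi_i=n_\nu$ and the others have $\xi_i=0$. Otherwise all $\xi_i=1$. These choices are independent of the input, the given code, and the other groups. Since $\mathbb E\xi_i=1$, the rewards and the correlations with outside neurons are those of $f_{\tau_\nu}$. Two members have correlation at most $(p^2+\tau_\nu^2)(1-\pi)\le p^2$. Each has power at most $(p^2+\epsilon)(1+\epsilon/p^2)\le q^2$. So there is no internal penalty.

In both cases, Eq. (16) excludes penalties between groups. This proves Eq. (14) with $c_1=\theta\epsilon/4$. Equation (15) follows from $a_\tau\le p$. □

*Proof of Theorem 3.* Lemmas 5 and 6, applied to the shell $\delta<d_i\le2\delta$, show that it contains $O(\delta^{-2})$ neurons. Summing over the shells at $\delta,2\delta,4\delta,\dots$ shows that $O(\delta^{-2})$ neurons have $d_i>\delta$. With Eq. (12), this proves part 1. If we order the neurons so that $d_1\ge d_2\ge\cdots$, it also gives

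$$d_i=O(i^{-1/2}). \tag{17}$$

For part 2, suppose $k'=kA^M\le n$. Trim the optimum and replace the neurons $k<i\le k'$ by those of Lemma 7. By Eqs. (15) and (17), a retained neuron $j$ and a new neuron $i$ have correlation at most $p^2(1+c_2/\sqrt{ij})$, for a constant $c_2$.

Divide each retained neuron $j\le k$ by $1+c_2/\sqrt{jk}$, and each new neuron $i$ by $1+c_2/\sqrt{ik'}$. Every correlation between a retained and a new neuron is now at most $p^2$. The reward lost in this step is at most

$$2\bar q^{\,2}c_2\Big(\sum_{j\le k}\frac1{\sqrt{jk}}+\sum_{i\le k'}\frac1{\sqrt{ik'}}\Big)\le8\bar q^{\,2}c_2.$$

The penalty among retained neurons has not increased. Optimality of the original code therefore requires

$$\sum_{k<i\le k'}g_i\ge c_1M-O(1), \tag{18}$$

uniformly in $k$ and $M$.

By Eq. (4),

$$H(x_i)\le2\langle x_i,z_i\rangle-\|z_i\|^2\le\alpha_i^2+2d_i\|z_i^\perp\|.$$

Here $\|z_i^\perp\|=O(\omega_i)$, and Eq. (10) gives

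$$\sum_i[\alpha_i^2-p^2]^+\le\bar qK/p. \tag{19}$$

Fixing a large enough constant $M$ in Eq. (18), we obtain $\sum_{k<i\le k'}d_i\omega_i\ge1$.

This sum has $O(k)$ terms, and in each of them $d_i$ and $\omega_i$ are $O(k^{-1/2})$. For a small constant $c_3$, the terms with $\omega_i\le c_3/\sqrt k$ contribute at most $1/2$. Each remaining term is $O(1/k)$, so their number is at least a constant times $k$. Taking $k=\lfloor c_3^2/\delta^2\rfloor$ proves part 2.

The upper bounds in part 3 follow from Eqs. (5), (10), (12), and (17). For the lower bound on $F$, use Lemma 7 with $k=1$ and $M=\lfloor\log_An\rfloor$, and set all other neurons to $pv$. For the lower bound on the deviations, insert part 2 into

$$\sum_i\omega_i^2=\int_0^\infty2\delta\,\#\{i:\omega_i>\delta\}\,d\delta.\qquad\square$$

Neurons with $\mathbf w_i=0$ have $\omega_i=0$, so the last step also shows that the logarithm in Theorem 2 is necessary.

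## VII. Hard constraints

The ladder needs either a soft penalty or neurons that take turns. The primal problem with $\mu=0$ has no soft penalty, and a fixed dataset offers only finitely many turns. It behaves differently.

**Theorem 4.** *Let Assumption 1 hold and let $\mu=0$. At a primal optimum, $2F-np^2$ and $\sum_i|\mathbf w_i-\mathbf w^\circ|^2$ lie between zero and a constant that may depend on $T$ but not on $n$.*

*Proof.* Let $\bar d_i=\|x_i-pv\|\ge d_i$, and let $I=\{i:g_i+c_0\bar d_i^{\,2}/2>0\}$. Lemma 4 with $f=x_i$ gives $\|x_i\|^2-p^2>c_0\bar d_i^{\,2}/4$ for $i\in I$. For distinct $i,j\in I$, the constraint $C_{ij}\le p^2$ then implies

$$\|x_i-x_j\|^2\ge c_0(\bar d_i^{\,2}+\bar d_j^{\,2})/4.$$

Deterministic activities lie in a space of dimension $T$. By a volume bound, each shell $\delta<\bar d_i\le2\delta$ contains $O_T(1)$ members of $I$. Summing a geometric series gives $\sum_I\bar d_i^{\,2}=O_T(1)$. Equations (10) and (12) now yield

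$$\sum_i\big(g_i+c_0\bar d_i^{\,2}/2\big)\le K+2\sum_I\bar d_i^{\,2}=O_T(1).$$

Finally, $\sum_ig_i=2F-np^2\ge0$, because the fully collapsed code is feasible. □

Under Assumptions 1 and 2, Theorems 3 and 4 together show that the duality gap of the hard game on a fixed dataset grows as $\Theta(\log n)$.

**Remark 1.** Strong duality was proved in Ref. [3] for positive definite $L$. For any $\mu$, Eq. (9) with $f_i=x_i$ and a covering argument show that a deterministic steady state has only $O_T(1)$ neurons of power at least $q^2$. All others have $L_{ii}=0$. So on a fixed dataset, no deterministic steady state of a wide enough network has positive definite $L$.

## VIII. Dependence on the input dimension

Our covering arguments produce constants that are exponential in $m$. This can be avoided when the first principal component dominates. In this section $\kappa=0$. Let $1=\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\Sigma/\gamma$, let $\rho=\rho_2$, and let $r=\sum_k\rho_k$ be the effective rank. Set $b_i=\gamma\omega_i^2$, so that $H(x_i)=\alpha_i^2+b_i$.

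**Theorem 5.** *Suppose that $\rho(r+1)\le1/2$. At a primal or dual optimum, for every $\delta>0$,*

$$\#\{i:b_i>\delta^2\}\le\frac{K(112r^2+13\bar q^{\,2}/p^2)}{\delta^2}.$$

*At any steady state, $\sum_i\alpha_ib_i=O(r^2\log n)$, with a constant depending only on $p,q,\mu$.*

The hypothesis makes the top eigenvalue simple, so Assumption 1 and Eq. (13) hold. The next lemma takes the place of the covering argument. Its test matrix is a weighted form of the square factor in Levenshtein's cubic polynomial [11].

**Lemma 8.** *Under the hypothesis of Theorem 5, at most $8Kr^2/\delta^2$ neurons of a steady state satisfy both $\delta^2<b_i\le\frac{14}{13}\delta^2$ and $g_i>-b_i/13$.*

*Proof.* Let there be $k$ such neurons, and restrict all matrices to them. They have $\alpha_i^2=p^2+g_i-b_i\ge p^2-\frac76\delta^2$. By Lemma 2,

$$C_{ij}-\alpha_i\alpha_j\le\tfrac76\delta^2+E_{ij}. \tag{20}$$

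Let $v,v_2,v_3,\dots$ be the orthonormal principal components in the input span. Set $Y_{ia}=\langle x_i,v_a\rangle$ for $a\ge2$, and $G=YY^\intercal$. Bessel's inequality gives $G\preceq C-\boldsymbol\alpha\boldsymbol\alpha^\intercal$. By polar decomposition, $Y=G^{1/2}P$ with $P$ a contraction. Put $Z=P\operatorname{diag}(\rho_2,\rho_3,\dots)P^\intercal$. Since $b_i=\sum_{a\ge2}\rho_aY_{ia}^2$,

$$\sum_ib_i=\operatorname{Tr}GZ,\qquad0\preceq Z\preceq\rho I,\qquad\operatorname{Tr}Z\le r-1.$$

With $\zeta_i=\sqrt{Z_{ii}}$, define

$$\tilde Z_{ij}=\frac r{\zeta_i\zeta_j}\Big(Z_{ij}+\frac{\zeta_i\zeta_j}{2r}\Big)^2=Z_{ij}+\frac{\zeta_i\zeta_j}{4r}+\frac{rZ_{ij}^2}{\zeta_i\zeta_j},$$

with zero rows and columns where $\zeta_i=0$. The entries of $\tilde Z$ are nonnegative, and $\tilde Z\succeq Z$ by the Schur product theorem. Its trace is at most $(r-1)(r+\frac12)^2/r\le r^2$.

Summing over indices with $\zeta_i>0$, we have $\sum_{ij}Z_{ij}^2/(\zeta_i\zeta_j)\le\sum_i(Z^2)_{ii}/Z_{ii}\le\rho k$. Hence $\sum_{ij}\tilde Z_{ij}\le k(\rho+\frac14+r\rho)\le\frac34k$. Using Eq. (20) and $E\preceq KI$,

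$$k\delta^2\le\operatorname{Tr}GZ\le\operatorname{Tr}(C-\boldsymbol\alpha\boldsymbol\alpha^\intercal)\tilde Z\le\tfrac78k\delta^2+Kr^2.\qquad\square$$

*Proof of Theorem 5.* Summing Lemma 8 over a geometric sequence of shells shows that at most $112Kr^2/\delta^2$ neurons have $b_i>\delta^2$ and $g_i>-b_i/13$. Any other neuron with $b_i>\delta^2$ has $g_i<-\delta^2/13$. At an optimum, Lemma 6 allows at most $13\bar q^{\,2}K/(p^2\delta^2)$ of these.

At a steady state, Eq. (13) gives $\sum_i\alpha_ib_i\le13\bar q\sum_i[g_i+b_i/13]^+$. Each positive term is at most $[\alpha_i^2-p^2]^+ +2b_i$, and Eq. (19) bounds the sum of the first parts. The $b_i$ that are at most $1/n$ sum to at most one. The remaining $b_i$ of positive terms lie in $O(\log n)$ shells, each contributing $O(r^2)$ by Lemma 8. □

For example, independent binary inputs with mean $\pi$ have $r\le1/\pi$ and $\rho\le1/(m\pi)$. The theorem applies to them whenever $m\ge4/\pi^2$.

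Some restriction on the spectrum is necessary. Take $T=m$ even, $0<\rho<1$, and

$$U=\sqrt{\gamma m}\,\big(\sqrt\rho\,I+(1-\sqrt\rho)\mathbf 1\mathbf 1^\intercal/m\big).$$

Then $v=1$ and $\rho_2=\dots=\rho_m=\rho$. Draw $n$ independent sign patterns $\sigma_i$ on the examples, each uniform on the first half and negated on the second half. By Hoeffding's inequality, a given pair has $\langle\sigma_i,\sigma_j\rangle>\rho/2$ with probability at most $e^{-m\rho^2/16}$. For $n\le e^{m\rho^2/32}$, some draw has no such pair.

With $\tau^2=\min\{p^2/2,\,q^2-p^2\}$, the code $x_i=\sqrt{p^2-\rho\tau^2/2}+\tau\sigma_i$ is nonnegative, satisfies $C\le D$, and has $g_i=\rho\tau^2/2$. By Eqs. (5) and (19), every optimum then has

$$\sum_ib_i\ge n\rho\tau^2/2-\bar qK/p.$$

For fixed $\rho$, collapse is thus postponed to widths exponential in the effective rank.

## IX. Conclusion

With fixed parameters and $p>0$, a wider correlation game adds almost nothing but near copies of solitary features. The reason is that a large group of similar neurons can have input-related power only slightly above $p^2$. At that power, copying another neuron incurs no penalty.

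The case of zero thresholds is different. For $D=0$, $\kappa=0$, $\mu>0$, and $n\ge m$, every primal optimum satisfies $X^\intercal X=(\mu/\gamma)U^\intercal U$, so $W^\intercal W$ is proportional to $\Sigma^2$. A fixed fraction of the squared weight then lies off the first principal component at every width. With any $p>0$, under the assumptions of Theorem 3, that fraction is $\Theta(n^{-1}\log n)$. To keep a constant fraction of the features diverse, some parameter must change with $n$, and the threshold $p$ is a natural candidate.

Our results describe steady states and do not assert that learning reaches one. The constants are too large to predict collapse in the 64-neuron experiments of Refs. [2], [3]. We have not determined the coefficient of $\log n$, or the sharp rate of collapse at nonoptimal steady states when $\kappa>0$.
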